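# Minimax Rates for Quantile-Optimal Treatment Regimes and the Limits of Cube-Root Asymptotics

Claude

*Autonomous unpublished manuscript*

## Abstract

The treatment regime that maximizes a quantile of the outcome depends on a nuisance parameter, the optimal quantile itself. Wang, Zhou, Song and Sherwood (2018) concluded that estimating this parameter has no first-order effect, and that the optimal linear regime can be estimated at rate $n^{-1/3}$. This paper determines how large the effect can be. We consider single-stage balanced randomized trials, linear regimes of fixed dimension, a criterion with quadratic curvature at its optimum, and distributions with Hölder smoothness $s>1$ in one covariate. The minimax rate for the coefficients is $n^{-s/(2s+2)}$, compared with $n^{-s/(2s+1)}$ when the optimal quantile is known. The lower bound holds on a fixed family with a known outcome model. This family satisfies the stated conditions of Wang et al., but its conditional outcome densities are not bounded. When $s<2$, no estimator attains the cube-root rate on it. If conditional outcome probabilities are at most $K\ge3$ times the marginal ones under the optimal regime, the minimax rate is $n^{-s/(2s+1)}+\min\{Kn^{-1/2},n^{-s/(2s+2)}\}$. Finally, for a fixed population, the quantile levels at which curvature holds but the cube-root rate fails form a set of Hausdorff dimension at most $2/3$, and this constant is sharp.

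**Keywords:** Cantor function; minimax lower bound; nonstandard asymptotics; nuisance parameter; optimal treatment regime; quantile criterion

## 1 Introduction

A treatment regime recommends a treatment on the basis of a subject's characteristics. When outcomes are skewed, or when the worst-off subjects matter most, it is natural to rank regimes by a quantile of the outcome distribution. Wang et al. (2018) proposed a model-free estimator of the best linear regime under this criterion, extending the value search method of Zhang et al. (2012).

Their analysis uses the fact that the optimal regime maximizes the probability of exceeding $m_0$, the largest attainable quantile. If $m_0$ were known, the problem would be a mean-optimal problem with a binary outcome, and the cube-root theory of Kim and Pollard (1990) would apply. They argued that a root-$n$ estimate of $m_0$ is as good as the true value.

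For the mean criterion, it is known how far the cube-root rate can be improved. Horowitz (1992, 1993) showed that smoothing the maximum score estimator gives the optimal rate $n^{-s/(2s+1)}$ under smoothness of order $s$. Wu and Wang (2021) developed smoothing for mean-optimal regimes, and Feng et al. (2022) obtained minimax results for linear thresholds in high dimensions. If the estimation of $m_0$ were negligible, the same rate would hold for quantiles.

We show that the quantile problem is harder. Our results concern single-stage balanced trials under conditions (A1)–(A3) below, which require continuous outcomes, smoothness $s>1$ in one covariate, and quadratic curvature at the optimum.

1. The minimax rate is $n^{-s/(2s+2)}$. Thus the cube-root rate is uniformly attainable exactly when $s\ge2$, and the exponent tends to $1/4$ as $s\downarrow1$. The lower bound holds even when the outcome model is known and $m_0$ is root-$n$ estimable. It shows that Theorem 1 of Wang et al. (2018) needs a further assumption, whichever estimator is used.
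2. Under a bound $K$ on the ratio of conditional to marginal outcome probabilities, we find the minimax rate jointly in $n$ and $K$. One estimator attains it without knowledge of $K$.
3. For a fixed population, the nuisance parameter is negligible at the cube-root scale outside a set of quantile levels of Hausdorff dimension at most $2/3$. No smaller bound holds for all populations.

The closest work on the quantile criterion concerns regret. Luedtke and Chambaz (2017) proved $o_p(n^{-1/2})$ regret for the median under density conditions. Xia et al. (2025) obtained regret rates approaching $n^{-1/3}$ for kernel classifiers, close to those of an oracle method that knows $m_0$. Guggenberger et al. (2026) studied finite-sample minimax regret rules. Sufficient conditions for handling estimated nuisance parameters in nonsmooth M-estimation appear in Chen et al. (2013) and Delsol and Van Keilegom (2020). To our knowledge, a gap between the minimax rates with and without knowledge of $m_0$ has not been shown before. Our smoothing device is that of Horowitz (1992) and Wu and Wang (2021), and the rate for known $m_0$ is the classical one.

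Section 2 describes the problem. Section 3 gives the estimators and the minimax theory, Section 4 treats exceptional quantile levels, and Section 5 concludes. All proofs are in the Appendix.

## 2 Quantile-optimal regime and its nuisance parameter

Let $X=(U,W^T)^T\in\mathbb R^l$, $l\ge2$, be the covariates, with $U$ scalar. Let $Y^*(0)$ and $Y^*(1)$ be the potential outcomes. The treatment $A$ is a fair coin, independent of these variables. We observe $n$ independent copies of $(X,A,Y)$, where $Y=Y^*(A)$. A regime $d$ produces the outcome $Y^*(d)=Y^*(d(X))$.

We fix the scale of a linear regime by writing
$$d_\theta(X)=I(U>\theta^TW),\qquad \theta\in\Theta=\{\theta\in\mathbb R^{l-1}:\|\theta\|\le1\}.$$
This is a smooth reparametrization of a cap of the unit sphere, so rates for $\theta$ are also rates for the unit-norm coefficient vector. For $\tau\in(0,1)$, let $Q_\tau$ denote the lower $\tau$th quantile, and define
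$$m_0=\sup_{\theta\in\Theta}Q_\tau(Y^*(d_\theta)),\quad M(\theta,y)=P(Y^*(d_\theta)>y),\quad G(y)=\sup_{\theta\in\Theta}M(\theta,y).\tag{1}$$
If the outcomes are continuous and $\theta_0$ attains $m_0$, then $M(\theta_0,m_0)=G(m_0)=1-\tau$.

A simple example shows why $m_0$ matters. Suppose that $Y^*(a)=U+\sigma_a\epsilon$, where $\epsilon\sim N(0,1)$ is independent of $U$ and $0<\sigma_1<\sigma_0$. Treatment 1 gives the greater chance of exceeding $y$ exactly when $U>y$. The optimal threshold rule is therefore $I(U>m_0)$. It depends on the distribution of $U$ even when the outcome model is known. Moreover, when the noise is small, the subjects with outcomes near $m_0$ lie near the decision boundary. Our lower bounds exploit this kind of concentration.

## 3 Estimation and minimax theory

### 3.1 Estimators

Let $k=\lceil s\rceil-1$. Take a bounded kernel $\kappa$ supported on $[-1,1]$, with $\int\kappa=1$ and $\int v^i\kappa(v)\,dv=0$ for $1\le i\le k$. Put $H_h(v)=\int_{-\infty}^{v/h}\kappa$ for $h>0$, and $H_0(v)=I(v>0)$. Fix $\mu\in\{0,1-\tau\}$. With $P_n$ the empirical measure, define
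$$\begin{aligned}\xi_h(\theta)&=AH_h(U-\theta^TW)+(1-A)\{1-H_h(U-\theta^TW)\},\\ \widehat M_h(\theta,y)&=\mu+2P_n[\xi_h(\theta)\{I(Y>y)-\mu\}].\end{aligned}\tag{2}$$
Write $\widehat M=\widehat M_0$ and $\Delta_n=\sup_{\theta,y}|\widehat M-M|$. A *value search estimator* is a pair $(\hat\theta_n,\hat m_n)$ such that, whenever $\Delta_n<\min(\tau,1-\tau)$,
$$1-\tau-2/n\le\widehat M(\hat\theta_n,\hat m_n)\le\max_{\theta\in\Theta}\widehat M(\theta,\hat m_n)\le1-\tau.\tag{3}$$
This covers both formulations in Wang et al. (2018). Their equation (3) corresponds to $\mu=1-\tau$, and their equation (7) to $\mu=0$ (see the Appendix).

Our rate-optimal estimator has two steps. First, let $\tilde\theta_n$ be a value search estimator at the raised level $\tau+n^{-1/4}$. Then, with $\hat m_n$ computed at level $\tau$, let
$$\check\theta_n\in\operatorname*{argmax}_{\theta\in\Theta,\ \|\theta-\tilde\theta_n\|\le n^{-1/9}}\widehat M_h(\theta,\hat m_n),\qquad h=n^{-1/(2s+1)}.\tag{4}$$
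Raising the level makes the first step uniformly consistent without a lower bound on any outcome density.

### 3.2 Regularity conditions and a stability bound

For a function $q$ on $\mathbb R$, let
$$\|q\|_s=\max_{0\le i\le k}\|q^{(i)}\|_\infty+\sup_{u\ne v}\frac{|q^{(k)}(u)-q^{(k)}(v)|}{|u-v|^{s-k}}.$$
Throughout, $s>1$ and $\gamma=s/(s+1)$. We use the following conditions.

**(A1)** $Y^*(0)$ and $Y^*(1)$ have continuous distribution functions, and $\|W\|\le L$.

**(A2)** $U$ has a conditional density $f(u\mid w)$. The functions $p_a(y;u,w)=f(u\mid w)P(Y^*(a)>y\mid U=u,W=w)$ satisfy $\|p_a(y;\cdot,w)\|_s\le L$ for all $a,y,w$.

**(A3)** The value $m_0$ is attained at some $\theta_0$ with $\|\theta_0\|\le1/2$, and $M(\theta_0,m_0)-M(\theta,m_0)\ge\lambda\|\theta-\theta_0\|^2$ on $\Theta$.

**(A4)** For $a=0,1$ and every interval $J\ni m_0$, $P(Y^*(a)\in J\mid X)\le K\,P(Y^*(d_{\theta_0})\in J)$ almost surely.

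Let $\mathcal P(s,K)$ be the class of laws satisfying these conditions, with $l,\tau,L$ and $\lambda>0$ fixed. The value $K=\infty$ means that (A4) is omitted. Like $\theta_0$, the conditions are unchanged by increasing homeomorphisms of the outcome scale. They do not require the best unrestricted regime to be linear.

The data locate $m_0$ within the interval
$$J(\eta)=\{y:|G(y)-(1-\tau)|\le\eta\},$$
with $\eta$ of order $n^{-1/2}$. The effect of this uncertainty depends on how many subjects near the boundary have outcomes in that interval. Accordingly, define
$$S(\theta,\delta,J)=\sum_{a=0}^1P\{|U-\theta^TW|\le\delta,\ Y^*(a)\in J\}.$$

**Lemma 1.** *Under (A1)–(A3), there are $C,\eta_0>0$, depending only on $(s,l,\tau,L,\lambda)$, such that*
$$S(\theta_0,\delta,J(\eta))\le C\delta(\eta^\gamma+\delta^s),\qquad 0<\eta\le\eta_0,\quad\delta>0.\tag{5}$$
*If (A4) also holds, $\eta^\gamma$ can be replaced by $\min(K\eta,\eta^\gamma)$.*

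The exponent has a simple explanation. An $s$-smooth bump of width $h$ can have height $h^s$ and mass $h^{s+1}$. A mass of $n^{-1/2}$ can therefore move the boundary by $n^{-s/(2s+2)}$.

### 3.3 Minimax rates

Wang et al. (2018) work under four conditions, labelled (C1)–(C4). They ask for:

- **(C1)** bounded, continuously differentiable marginal densities of the potential outcomes;
- **(C2)** a unique interior optimum $\beta_0$ in a compact set of unit coefficient vectors;
- **(C3)** a continuously differentiable density $f_X$ of $X$, and a bounded continuous density of $X/\|X\|$;
- **(C4)** positive definiteness of the surface integral $V=\frac12\int_{x^T\beta_0=0}\beta_0^T\nabla(f_Xq_0)(x)\,xx^T$, where $q_0(x)=P(Y^*(1)>m_0\mid x)-P(Y^*(0)>m_0\mid x)$.

Since $V\beta_0=0$ always, definiteness is understood on the orthogonal complement of $\beta_0$. Below, $d\omega$ denotes the fair coin-tossing measure on $\{0,1\}^{\mathbb N}$.

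**Theorem 1.** *Fix $s>1$, $l\ge2$ and $\tau\in(0,1)$. There are constants $L,\lambda,C$ and laws $P_\omega\in\mathcal P(s,\infty)$, $\omega\in\{0,1\}^{\mathbb N}$, none depending on $n$, with the following properties.*

*(a) Each $P_\omega$ satisfies (C1)–(C4), and $d_{\theta_0}$ is optimal among all regimes. The marginal densities of $X$, $Y^*(0)$ and $Y^*(1)$ are infinitely differentiable. For every regime $d$, the density of $Y^*(d)$ is at most $C$, and is at least $1/C$ on $[m_0-1,m_0+1]$.*

*(b) The law of $Y$ given $(X,A)$ does not depend on $\omega$. The density of $X$ is an affine function of one scalar parameter.*

*(c) For every $n$, every $\nu\in(0,1]$, every estimator $\bar\theta_n$ and every data-dependent regime $\bar d_n$, linear or not,*
$$\int P_\omega\{\|\bar\theta_n-\theta_0\|\le\nu n^{-s/(2s+2)}\}\,d\omega\le C\sqrt\nu,\tag{6}$$
$$\int P_\omega\{m_0-Q_\tau(Y^*(\bar d_n))\le\nu^2n^{-s/(s+1)}\}\,d\omega\le C\sqrt\nu.\tag{7}$$

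*(d) If $s<2$, then for every sequence of estimators and almost every $\omega$,*
$$\limsup_{n\to\infty}P_\omega\{n^{1/3}\|\bar\theta_n-\theta_0\|>\log n\}=1.$$

In (7), the quantile refers to a new subject, with the data held fixed. In the construction, the optimal threshold is a Cantor function of $m_0$.

**Remark 1.** Part (d) concerns fixed distributions, so it contradicts Theorem 1 of Wang et al. (2018) as stated. Their claim $\hat m_n-m_0=O_p(n^{-1/2})$ remains true in this family. The step that fails is their expansion (10), which differentiates the *conditional* survival functions in $y$ along the boundary. Conditions (C1)–(C4) do not control those derivatives. Theorem 3 below gives conditions that restore their conclusion about the nuisance parameter.

The next theorem shows that the exponent in (6) is exact. It also measures the effect when conditional densities are bounded but large. Put
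$$r_n(K)=n^{-s/(2s+1)}+\min\{Kn^{-1/2},\,n^{-s/(2s+2)}\}.$$

**Theorem 2.** *Fix $s>1$, $l\ge2$ and $\tau\in(0,1)$.*

*(a) For any $L$ and $\lambda$, the estimator (4) satisfies*
$$\lim_{\Lambda\to\infty}\limsup_{n\to\infty}\ \sup_{3\le K\le\infty}\ \sup_{P\in\mathcal P(s,K)}P\{\|\check\theta_n-\theta_0\|>\Lambda r_n(K)\}=0.$$

*(b) Suppose that $L$ is large enough and $\lambda$ is small enough, depending only on $(s,l,\tau)$. There is $c>0$ such that, for all $n$ and all $K\in[3,\infty]$,*
$$\inf_{\bar\theta_n}\sup_{P\in\mathcal P(s,K)}P\{\|\bar\theta_n-\theta_0\|\ge c\,r_n(K)\}\ge1/4.$$

*(c) If $m_0$ is known and is used in place of $\hat m_n$ in (4), both statements hold with $n^{-s/(2s+1)}$ in place of $r_n(K)$.*

Thus not knowing $m_0$ leaves the minimax rate unchanged exactly when $K=O(n^{1/(4s+2)})$.

**Remark 2.** Suppose also that the densities of the $Y^*(d_\theta)$ are uniformly bounded below near $m_0$. The gradient of $M(\cdot,m_0)$ is Lipschitz and vanishes at $\theta_0$, so the quantile regret of $d_\theta$ is $O(\|\theta-\theta_0\|^2)$ near $\theta_0$. The estimator (4) then attains the regret rate $n^{-s/(s+1)}$ in (7).

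## 4 Exceptional quantile levels

We now fix the population and vary $\tau$. Let $\mathcal T$ be the set of levels at which (A3) holds for some $\lambda>0$. Call $\tau\in\mathcal T$ *regular* if every value search estimator satisfies
$$\hat\theta_n-\theta_0=O_p(n^{-1/3}),\qquad \widehat M(\hat\theta_n,m_0)\ge\max_\theta\widehat M(\theta,m_0)-o_p(n^{-2/3}).\tag{8}$$
The second property is the conclusion of Lemma 2(2) in Wang et al. (2018). It reduces the study of the limit distribution to the problem with known $m_0$.

**Theorem 3.** *Let $P$ satisfy (A1)–(A2) with $s>1$.*

*(a) At every $\tau\in\mathcal T$, $\hat\theta_n-\theta_0=O_p(n^{-1/3}+n^{-s/(2s+2)})$. The level is regular if $s>2$, or if (A4) holds there with $K<\infty$.*

*(b) The levels in $\mathcal T$ that are not regular form a set of Hausdorff dimension at most $2/3$.*

*(c) Conversely, for each $s\in(1,2)$ there are such a law $P$ and a subset of $\mathcal T$ of Hausdorff dimension $s/(s+1)$ on which (C1)–(C4) hold but $n^{1/3}(\hat\theta_n-\theta_0)$ is not tight.*

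Letting $s\uparrow2$ in (c) shows that the constant in (b) cannot be lowered.

## 5 Conclusions and discussions

Under (A1)–(A3), not knowing the optimal quantile changes the minimax exponent from $s/(2s+1)$ to $s/(2s+2)$. Bounds on the marginal outcome densities do not remove this loss. A fixed bound on the ratio of conditional to marginal outcome probabilities does. For a given population, the original estimator keeps its cube-root rate at almost every level at which the optimum has quadratic curvature.

The estimator (4) uses the value of $s$, and we have not studied adaptation to it. Dynamic regimes, observational studies and confidence sets at exceptional levels are also left open.

## Appendix: Technical Proofs

Constants $c,C$ may change from line to line. They depend only on $(s,l,\tau,L,\lambda)$ and the kernel.

### Preliminaries

For a VC-subgraph class $\mathcal F$ with envelope $F$,
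$$E\sup_{q\in\mathcal F}|(P_n-P)q|\le C(PF^2/n)^{1/2},\tag{9}$$
where $C$ depends only on the VC index (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Applied to $\{\xi_0(\theta)I(Y>y)\}$ and $\{\xi_0(\theta)\}$, this gives $E\Delta_n\le Cn^{-1/2}$.

We next check (3) for the estimators of Wang et al. Almost surely, $\widehat M(\theta,\cdot)$ and $\max_\theta\widehat M(\theta,\cdot)$ are nonincreasing, right-continuous step functions with jumps at most $2/n$. This proves (3) for their formulation (7), in which $\hat m_n=\sup\{y:\max_\theta\widehat M(\theta,y)\ge1-\tau\}$ and $\hat\theta_n$ maximizes $\widehat M(\cdot,\hat m_n)$. Their formulation (3) maximizes a sample quantile $\widehat Q(\theta)$ of the outcomes with $\xi_0(\theta)=1$. With $\mu=1-\tau$, this quantile satisfies $1-\tau-2/n\le\widehat M(\theta,\widehat Q(\theta))\le1-\tau$. Hence (3) holds with $\hat m_n=\max_\theta\widehat Q(\theta)$.

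By (3), $|G(\hat m_n)-(1-\tau)|\le\Delta_n+2/n$. Therefore
$$P\{\hat m_n\notin J(\Lambda n^{-1/2})\}\le C/\Lambda+Cn^{-1/2}.\tag{10}$$
Condition (A2) gives $f\le L$ and
$$\nabla_\theta M(\theta,y)=-E[W(p_1-p_0)(y;\theta^TW,W)].\tag{11}$$
This gradient is Lipschitz in $\theta$, uniformly in $y$. By (A1), $G$ is continuous, with limits 1 and 0 at $-\infty$ and $\infty$.

For the lower bounds, we use $\mathrm{TV}(P^n,P'^n)\le\{n\chi^2(P,P')/2\}^{1/2}$. We also use the two-point bound: if this total variation distance is at most $1/2$, every estimator errs by at least half the parameter separation with probability at least $1/4$ under one of the two laws (Tsybakov, 2009, Chapter 2).

### Proof of Lemma 1

Take $\eta_0=\min(\tau,1-\tau,\lambda/4)/2$ and write $J(\eta)=[y_-,y_+]$. We have $M(\theta_0,y_-)\le G(y_-)=1-\tau+\eta$.

Let $\theta_+$ maximize $M(\cdot,y_+)$. Then $M(\theta_+,m_0)\ge M(\theta_+,y_+)=1-\tau-\eta$, so (A3) gives $\|\theta_+-\theta_0\|^2\le\eta/\lambda$. Thus $\theta_+$ is interior, and the gradient of $M(\cdot,y_+)$ vanishes there. By (11), $M(\theta_0,y_+)\ge1-\tau-C\eta$. Consequently,
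$$P\{Y^*(d_{\theta_0})\in J(\eta)\}\le C\eta.$$
Under (A4), this and $f\le L$ give $S(\theta_0,\delta,J(\eta))\le C\delta K\eta$.

For (5), we use an interpolation inequality of Landau–Kolmogorov type. Put
$$q_w(v)=p_1(y_-;\theta_0^Tw+v,w)-p_1(y_+;\theta_0^Tw+v,w).$$
Then $q_w\ge0$ and $\|q_w\|_s\le2L$. Since $d_{\theta_0}$ assigns treatment 1 when $v>0$, we also have $E\int_0^\infty q_W\le C\eta$.

For any $\ell>0$, the degree-$k$ Taylor polynomial $\pi_w$ of $q_w$ at zero is within $C\ell^s$ of $q_w$ on $[-\ell,\ell]$. Scaling and equivalence of norms on polynomials give $\sup_{[-\ell,\ell]}|\pi_w|\le C\ell^{-1}\int_0^\ell|\pi_w|$. Hence
$$E\sup_{[-\ell,\ell]}q_W\le C(\eta/\ell+\ell^s).$$
Take $\ell=\delta+\eta^{1/(s+1)}$ and integrate over $[-\delta,\delta]$. This bounds the term $a=1$ in $S$. The term $a=0$ is treated in the same way, using $v<0$. ∎

### A local rate lemma

**Lemma 2.** *Assume (A1)–(A3). Let $h\in[0,1]$ and $e\ge0$, and let $J\ni m_0$ be an interval with $S(\theta_0,\delta,J)\le C\delta(e+\delta^s)$ for all $\delta>0$. Put*
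$$r=e+h^s+\min\{n^{-1/3},(nh)^{-1/2}\},\qquad\Gamma_h(\theta,y)=\widehat M_h(\theta,y)-\widehat M_h(\theta_0,y).$$
*Let $\Lambda\ge\max(1,4\lambda^{-1/2})$ and $\delta_0\le1$. The probability that $\Gamma_h(\theta,y)\ge-2/n$ for some $y\in J$ and some $\theta\in\Theta$ with $\Lambda r<\|\theta-\theta_0\|\le\delta_0$ is at most $C(\Lambda^{-1}+\delta_0^{s-1})$.*

*Proof.* For $\|\theta-\theta_0\|\le\delta$,
$$|\xi_h(\theta)-\xi_h(\theta_0)|\le\frac{C\delta}{h+\delta}\,I(|U-\theta_0^TW|\le h+L\delta).\tag{12}$$
Also $|I(Y>y)-I(Y>m_0)|\le I(Y\in J)$ for $y\in J$. Taking the expectation of the product of these bounds gives
$$E\sup_{\|\theta-\theta_0\|\le\delta,\ y\in J}|\Gamma_h(\theta,y)-\Gamma_h(\theta,m_0)|\le C\delta(e+h^s+\delta^s).\tag{13}$$

For $h>0$, splitting $\kappa$ into its positive and negative parts writes $H_h$ as a difference of monotone functions. The function $H_0$ is itself monotone. The summands of $\Gamma_h(\cdot,m_0)$ therefore come from at most two VC-subgraph classes of bounded index (van der Vaart and Wellner, 1996, Lemma 2.6.18). Each class has an envelope of the form (12), whose $L_2$ norm is at most $C\delta(h+\delta)^{-1/2}$.

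The gradient of $E\widehat M_h$ is (11) with $p_1-p_0$ averaged against the kernel. By Taylor's theorem, it differs from $\nabla_\theta M$ by at most $Ch^s$. Together with (9), this gives
$$E\sup_{\|\theta-\theta_0\|\le\delta}|\Gamma_h(\theta,m_0)-M(\theta,m_0)+M(\theta_0,m_0)|\le C\delta\big[h^s+\{n(h+\delta)\}^{-1/2}\big].\tag{14}$$

Consider the shells $\delta/2<\|\theta-\theta_0\|\le\delta$, where $\delta=2^{-i}\delta_0>\Lambda r$. Since $r\ge n^{-1/2}$, we have $2/n\le\lambda\delta^2/8$. If the event in the lemma occurs in a shell, (A3) forces the suprema in (13) and (14) to add up to at least $\lambda\delta^2/8$. For $\delta\ge r$ we have $\{n(h+\delta)\}^{-1/2}\le r$. Markov's inequality therefore bounds the probability by $C(r/\delta+\delta^{s-1})$. Summing over the shells proves the lemma. ∎

### A model for the lower bounds

In this construction, constants depend only on $(s,l,\tau)$. Let $\Phi$ be the unit-variance normal distribution function with $\Phi(0)=\tau$, and let $\varphi$ be its density. Put $\rho=2^{-1/s}\in(1/2,1)$. Fix four infinitely differentiable functions:

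- an even density $g$, supported on $[-4,4]$ and equal to a constant $g_0>0$ on $[-3,3]$;
- an even function $\zeta$, supported on $\{2\le|u|\le3\}$, with $\int_0^\infty\zeta=0$ and $\int_0^\infty u\zeta(u)\,du=1$;
- a cutoff $0\le\chi\le1$, supported on $[-2,2]$ and equal to 1 on $[-1,1]$;
- a bump $0\le\psi\le1$, supported on $[-1,1]$ and equal to 1 for $|u|\le(1+\rho)/2$.

Write $c_0=\int_0^\infty ug(u)\,du$, $\bar\psi=\int\psi\in[1,2]$ and $C_0=1+2\|\psi\|_s$. Choose $\varepsilon>0$ so that $\varepsilon(c_0+4+C_0)|\chi'|\le\varphi/2$. Then choose $\alpha\in(0,(1-\rho)/2]$ small enough for the finitely many requirements below.

Consider arrays $D_y(u)$, $|y|\le2$, that are continuous and nondecreasing in $y$, vanish for $|u|\ge1$, and satisfy $\|D_y\|_s\le C_0$. Call $(D,m)$ *admissible* if, in addition,
$$0\le m\le2\alpha,\qquad0\le D_m\le\alpha,\qquad|D_m'|\le1/2.$$
Then $u-D_m(u)$ has slope at least $1/2$ and a unique zero $b\in[0,\alpha]$.

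We associate a law with each admissible pair. Let $T,R,Z$ be independent. The variable $T$ has density $g_t=g+t\zeta$, where
$$t=\frac{\Phi(m)-\tau}{\varepsilon}+g_0\int_0^1\min\{u,D_m(u)\}\,du.\tag{15}$$
Since $0\le t\le C\alpha$, we have $g_t\ge g/2$ for small $\alpha$. The variables $R$ and $Z$ have fixed infinitely differentiable densities supported on $[1,2]$ and on the unit ball of $\mathbb R^{l-2}$. We omit $Z$ if $l=2$. Put $U=RT$ and $W=R(1,Z^T)^T$. Given $X$, let the potential outcomes be independent, with distribution functions
$$\begin{aligned}F_0(y\mid T)&=\Phi(y)+\varepsilon\chi(y)(c_0+T),\\F_1(y\mid T)&=\Phi(y)+\varepsilon\chi(y)\{c_0+D_y(T)\}.\end{aligned}\tag{16}$$
By the choice of $\varepsilon$ and the monotonicity of $D$, these are continuous distribution functions with $dF_a\ge(\varphi/2)\,dy$.

For any regime $d$, the distribution function $F_d^*$ of $Y^*(d)$ is continuous and strictly increasing, and
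$$F_d^*(m)=\Phi(m)+\varepsilon\big[c_0+E\{T(1-d)+D_m(T)d\}\big].$$
This is minimized by $d=I(T>b)$. We have
$$E\min\{T,D_m(T)\}=-c_0-t+g_0\int_0^1\min\{u,D_m(u)\}\,du,$$
so the minimum equals $\tau$ by (15). Moreover,
$$F_d^*(m)-\tau\ge\frac\varepsilon2E\big[|T-b|\,I\{d(X)\ne I(T>b)\}\big].\tag{17}$$
It follows that $m_0=m$ and $\theta_0=(b,0,\dots,0)^T$, and that $d_{\theta_0}$ is the almost surely unique optimum among all regimes.

The regime $d_\theta$ compares $T$ with $(1,Z^T)\theta\in[-\sqrt2,\sqrt2]$, and $g_t=g_0$ on that interval. The right side of (17) is then
$$(\varepsilon g_0/4)\,E\{(1,Z^T)(\theta-\theta_0)\}^2\ge c\|\theta-\theta_0\|^2.$$
This proves (A3). Condition (A1) is immediate. Condition (A2) follows from $p_a=R^{-1}g_t(u/R)\{1-F_a(y\mid u/R)\}$. All admissible pairs therefore give laws in $\mathcal P(s,\infty)$, with common $L$ and $\lambda$.

Finally, suppose that $(D,m)$ and $(D,m')$ are admissible, with $\int D_m=m$ and $\int D_{m'}=m'$. Monotonicity and (15) give $|t-t'|\le C|m-m'|$. The two laws differ only in the density of $T$, and $\int(g_t-g_{t'})^2/g_{t'}\le C(t-t')^2$. Hence
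$$\mathrm{TV}(P^n,P'^n)\le C\sqrt n\,|m-m'|.\tag{18}$$

### Proof of Theorem 1

*Step 1: nested bumps.* For $\omega\in\{0,1\}^{\mathbb N}$ and $j\ge1$, define
$$b_j=\alpha\sum_{i<j}\omega_i2^{-i},\qquad\psi_j(u)=\psi\Big(\frac{u-b_j}{\rho^j}\Big),\qquad D^\omega=\alpha\sum_{j\ge1}\omega_j2^{-j}\psi_j.$$
On the support of $\psi_{j+1}$,
$$|u-b_j|\le\rho^{j+1}+\alpha2^{-j}\le\rho^j(1+\rho)/2.$$
Thus each bump equals 1 on the supports of all later bumps. The point $b(\omega)=\alpha\sum_j\omega_j2^{-j}$ lies in every support, so $D^\omega(b(\omega))=b(\omega)$.

*Step 2: smoothness.* The $i$th derivative of the $j$th summand is bounded by $C\alpha\rho^{j(s-i)}$. These bounds are summable for $i\le k$. If $s$ is not an integer, the increment of the $k$th derivative of $D^\omega$ between $u$ and $v$ is at most
$$C\alpha\sum_j\min\{\rho^{j(s-k)},\ \rho^{j(s-k-1)}|u-v|\}\le C\alpha|u-v|^{s-k}.$$
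If $s$ is an integer, Step 1 shows that at most one summand has a nonzero $s$th derivative at any point. The $k$th derivatives of the partial sums are then $C\alpha$-Lipschitz, and so is their limit. In both cases $\|D^\omega\|_s\le C\alpha\le1/2$ for small $\alpha$.

*Step 3: monotonicity.* Suppose that $\omega$ and $\omega'$ first differ at position $j$, with $\omega_j=0$ and $\omega'_j=1$. They share $\psi_1,\dots,\psi_j$, and all later bumps are at most $\psi_j$. Hence
$$D^{\omega'}-D^\omega\ge\alpha\Big(2^{-j}-\sum_{i>j}2^{-i}\Big)\psi_j=0.$$

*Step 4: the array.* Put $\sigma=\rho/2=2^{-1/\gamma}<1/2$ and
$$m(\omega)=\int D^\omega=\alpha\bar\psi\sum_j\omega_j\sigma^j.$$
This map preserves the lexicographic order. It is a homeomorphism onto a Cantor set $\mathcal C$ with endpoints $0$ and $y^*\le2\alpha$.

Set $D_{m(\omega)}=D^\omega$, and interpolate linearly in $y$ across the gaps of $\mathcal C$. For $y<0$, put $D_y=y\psi/\bar\psi$. For $y>y^*$, put $D_y=D_{y^*}+(y-y^*)\psi/\bar\psi$. The map $\omega\mapsto D^\omega$ is continuous in the supremum norm, so $D$ is continuous in $y$. By Steps 1–3, each $(D,m(\omega))$ is admissible, with threshold $b(\omega)$. Also $\int D_y=y$ for all $|y|\le2$. Let $P_\omega$ be the associated law.

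*Step 5: parts (a) and (b).* Part (b) holds by construction. The marginal distribution functions of the potential outcomes are
$$\Phi(y)+\varepsilon c_0\chi(y)\qquad\text{and}\qquad\Phi(y)+\varepsilon\chi(y)(c_0+g_0y).$$
They are infinitely differentiable with bounded densities, which gives (C1). The density of any $Y^*(d)$ lies between $\varphi/2$ and the sum of these two densities.

Condition (C2) follows from (17). The vector $X=R(T,1,Z^T)^T$ has an infinitely differentiable density with compact support away from the origin, which gives (C3).

For (C4), note that $q_0=\varepsilon\{T-D_{m_0}(T)\}$ is continuously differentiable and vanishes on the hyperplane $T=b$. Its gradient there is a positive multiple of $\beta_0\propto(1,-b,0,\dots,0)^T$. Thus $V$ integrates $xx^T$ against a nonnegative weight that is positive on a relatively open subset of the hyperplane. It is therefore positive definite on that hyperplane.

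*Step 6: parts (c) and (d).* Choose $j\ge0$ with $2^{-j}\le\sqrt\nu\,n^{-\gamma/2}<2^{1-j}$, and condition on the first $j$ digits of $\omega$. Then $b(\omega)$ is uniform on an interval of length $\alpha2^{-j}$, while $m(\omega)$ varies by at most $2\alpha\sigma^j\le2\alpha\sqrt{\nu/n}$.

By (18), replacing all the corresponding sampling laws by a single one changes probabilities by at most $C\sqrt\nu$. After this replacement, the data are independent of $b(\omega)$. Any estimator then falls within $\nu n^{-\gamma/2}$ of $b(\omega)$ with probability at most
$$\frac{2\nu n^{-\gamma/2}}{\alpha2^{-j}}\le\frac{4\sqrt\nu}{\alpha}.$$
This proves (6), even for the first coordinate alone.

For a regime $d$, put $\bar b(d)=\int_0^1P(d(X)=0\mid T=u)\,du$. This functional does not depend on $\omega$. Let $\pi(u)=P(d\ne d_{\theta_0}\mid T=u)$. Then $|\bar b(d)-b|\le\int_0^1\pi$. Since $0\le\pi\le1$, we also have $\int_0^1|u-b|\pi(u)\,du\ge(\int_0^1\pi)^2/4$. The density bound and (17) now give
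$$m_0-Q_\tau(Y^*(d))\ge c\{F_d^*(m_0)-\tau\}\ge c\{\bar b(d)-b\}^2.$$
Applying the preceding bound to the estimator $\bar b(\bar d_n)$ proves (7).

If $s<2$, then $\nu_n=n^{\gamma/2-1/3}\log n\to0$. Part (d) follows from (6) with $\nu=\nu_n$ and Fatou's lemma. ∎

### Proof of Theorem 2

*Upper bounds.* Let $(\tilde\theta_n,\tilde m_n)$ be the first-step pair. Suppose that $n$ is large and $\Delta_n<n^{-1/4}$, an event whose probability tends to one uniformly. By (3) at the raised level, $M(\theta_0,\tilde m_n)<1-\tau$, so $\tilde m_n>m_0$. Therefore
$$M(\tilde\theta_n,m_0)\ge M(\tilde\theta_n,\tilde m_n)\ge1-\tau-4n^{-1/4}.$$
By (A3), $\|\tilde\theta_n-\theta_0\|\le Cn^{-1/8}$. Thus $\theta_0$ is feasible in (4), and
$$\Gamma_h(\check\theta_n,\hat m_n)\ge0,\qquad\|\check\theta_n-\theta_0\|\le2n^{-1/9}.$$

Apply Lemma 2 with $J=J(\Lambda n^{-1/2})$ and $\delta_0=2n^{-1/9}$. Lemma 1 allows $e=\Lambda\min\{Kn^{-1/2},n^{-\gamma/2}\}$, so that $r\le2\Lambda r_n(K)$. Together with (10), this gives
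$$P\{\|\check\theta_n-\theta_0\|>2\Lambda^2r_n(K)\}\le C/\Lambda+o(1),$$
uniformly in $K$ and $P$. This proves (a). When $m_0$ is known, take $J=\{m_0\}$ and $e=0$.

*Lower bound with known $m_0$.* Take $m=0$ and the two arrays $D_y\equiv0$ and $D_y(u)\equiv\alpha h^s\psi(u/h)$, where $0<h\le1$. Both pairs are admissible for small $\alpha$, with thresholds $0$ and $\alpha h^s$. All conditional outcome densities lie between $\varphi/2$ and $3\varphi/2$, so (A4) holds with $K=3$.

The values of $t$ differ by $O(h^{s+1})$. The conditional densities differ by $O(h^s)$, and only when $|T|\le h$ and $|y|\le2$. The chi-squared divergence is therefore at most $Ch^{2s+1}$. Taking $h=cn^{-1/(2s+1)}$ in the two-point bound gives a lower bound of order $n^{-s/(2s+1)}$. Both laws have $m_0=0$, which completes (c).

*Lower bound for the nuisance term.* For $0<h\le1$, take
$$D_y(u)=\min\{\max(y,0),\ \alpha\bar\psi h^{s+1}\}\,\frac{\psi(u/h)}{h\bar\psi}.$$
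For $0\le m\le\alpha h^{s+1}$, the pair $(D,m)$ is admissible, with $\int D_m=m$ and threshold $m/(h\bar\psi)$. The conditional outcome densities lie between $\varphi/2$ and $C_1\varphi/(2h)$, for a constant $C_1\ge3$. Hence (A4) holds whenever $K\ge C_1/h$.

If $K\ge C_1$, let $h=\max\{C_1/K,\,n^{-1/(2s+2)}\}$. Compare $m=0$ with $m'=cn^{-1/2}$, where $c\le\alpha$ is small. By (18), the sampling laws are within total variation $1/2$. Their thresholds differ by at least a constant times $\min\{Kn^{-1/2},n^{-s/(2s+2)}\}$. If $K<C_1$, this term is already dominated by $n^{-s/(2s+1)}$, up to a constant. Taking the larger of the two lower bounds proves (b). ∎

### Proof of Theorem 3

**(a)** We first prove consistency. For $\epsilon>0$, the definition of the lower quantile gives $M(\theta_0,m_0-\epsilon)>1-\tau$. By (3), $\hat m_n>m_0-\epsilon$ with probability tending to one. On this event,
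$$M(\hat\theta_n,m_0)\ge1-\tau-\Delta_n-2/n-\sum_aP\{m_0-\epsilon<Y^*(a)\le m_0\}.$$
Letting $\epsilon\downarrow0$ and using (A1) and (A3) gives $\hat\theta_n\to\theta_0$ in probability.

By (3), $\Gamma_0(\hat\theta_n,\hat m_n)\ge-2/n$. The stated rate now follows from (10) and Lemmas 1 and 2, with $h=0$ and arbitrarily small $\delta_0$.

Next, we show that a level is regular if, for some $\nu>2/3$, all small $\eta$ and all $\delta>0$,
$$S(\theta_0,\delta,J(\eta))\le C\delta(\eta^\nu+\delta^s).\tag{19}$$
Lemma 2 then applies with $e=O(n^{-\nu/2})=o(n^{-1/3})$, and gives the first part of (8). Let $\theta_n^\circ$ maximize $\widehat M(\cdot,m_0)$. It is consistent by (A3), and Lemma 2 with $J=\{m_0\}$ gives $\theta_n^\circ-\theta_0=O_p(n^{-1/3})$.

By (10) and (13), $\Gamma_0(\theta,\hat m_n)-\Gamma_0(\theta,m_0)=o_p(n^{-2/3})$ uniformly on balls of radius $O(n^{-1/3})$ around $\theta_0$. Since $\Gamma_0(\hat\theta_n,\hat m_n)\ge\Gamma_0(\theta_n^\circ,\hat m_n)-2/n$, the second part of (8) follows.

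Lemma 1 gives (19) with $\nu=\gamma$ if $s>2$. If (A4) holds with $K<\infty$, it gives (19) for any $\nu<1$.

**(b)** By (a), we may assume $s\le2$. Define
$$B(\theta,y)=E[(p_0+p_1)(y;\theta^TW,W)].$$
This function is bounded and nonincreasing in $y$. Its gradient in $\theta$ is bounded and $(s-1)$-Hölder, uniformly in $y$. For an interval $J=[y_-,y_+]$, write $B(\theta,J)=B(\theta,y_-)-B(\theta,y_+)$.

Any $q$ with $\|q\|_s\le2L$ satisfies $q(v)+q(-v)\le2q(0)+C|v|^s$. Applying this to the increments of $p_0$ and $p_1$ over $J$, and integrating, gives
$$S(\theta,\delta,J)\le C\delta\{B(\theta,J)+\delta^s\}.\tag{20}$$

Let $\mathcal T_\lambda$ consist of the levels in $[\lambda,1-\lambda]$ at which (A3) holds with constant $\lambda$. Since $\mathcal T=\bigcup_i\mathcal T_{1/i}$, it suffices to treat one such set. Write $\theta_\tau$, $m_\tau$ and $J_\tau$ to show the dependence on the level.

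Take $\tau<\tau'$ in $\mathcal T_\lambda$, so that $m_\tau<m_{\tau'}$. Put $J=[m_\tau,m_{\tau'}]$ and $\delta=\|\theta_\tau-\theta_{\tau'}\|$. Adding the curvature inequalities at the two levels gives
$$2\lambda\delta^2\le P\{Y^*(d_{\theta_\tau})\in J\}-P\{Y^*(d_{\theta_{\tau'}})\in J\}\le S(\theta_\tau,L\delta,J).$$
If $\delta$ is below a small constant, (20) and the Lipschitz property of $B$ imply
$$\delta\le C\,B(\theta_\tau,J),\qquad B(\theta_{\tau'},J)\le C\,B(\theta_\tau,J).\tag{21}$$

For a small constant $\epsilon>0$, partition $\mathcal T_\lambda$ into finitely many cells with two properties. Within a cell, the $\theta_\tau$ are within $\epsilon$ of each other, and the gradients $\nabla B(\theta_\tau,m_\tau)$ are within $\epsilon$ of a fixed vector $v$. Such a partition exists by boundedness; the cells need not be intervals. On a cell, define the bounded function
$$\Psi(\tau)=B(\theta_\tau,m_\tau)-v^T\theta_\tau.$$
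For $\tau<\tau'$ in the cell, expand $B(\cdot,m_{\tau'})$ around $\theta_{\tau'}$. By (21), if $\epsilon$ is small enough,
$$\Psi(\tau)-\Psi(\tau')\ge B(\theta_\tau,J)-(\epsilon+C\epsilon^{s-1})\delta\ge\tfrac12B(\theta_\tau,J).\tag{22}$$

Now let $\eta<\lambda$, and let $\tau_1<\dots<\tau_N$ lie in one cell, with gaps greater than $\eta$. For $1<i<N$, we have $J_{\tau_i}(\eta)\subset[m_{\tau_{i-1}},m_{\tau_{i+1}}]$. Split this interval at $m_{\tau_i}$, apply (21) and (22), and telescope. The result is
$$\sum_{1<i<N}B(\theta_{\tau_i},J_{\tau_i}(\eta))\le C.$$
Fix $\nu\in(2/3,1)$. The last bound shows that, for large $j$, the set
$$E_j=\{\tau\in\mathcal T_\lambda:B(\theta_\tau,J_\tau(2^{-j}))>2^{-j\nu}\}$$
contains at most $C2^{j\nu}$ points separated by more than $2^{-j}$. It is therefore covered by $C2^{j\nu}$ intervals of length $2^{1-j}$. Since $\sum_j2^{j(\nu-\nu')}<\infty$ for every $\nu'>\nu$, the set $\limsup_jE_j$ has Hausdorff dimension at most $\nu$.

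At every other level in $\mathcal T_\lambda$, (20) and monotonicity in $\eta$ give (19), so that level is regular. Letting $\nu\downarrow2/3$ proves (b).

**(c)** Take the law from Theorem 1, built at level $1/2$, with $\omega=(0,0,\dots)$. It has $t=0$. For $m\in\mathcal C$, put
$$\tau(m)=\min_dF_d^*(m)=\Phi(m)+\varepsilon g_0\int_0^1\min\{u,D_m(u)\}\,du.$$
The arguments for (17) and Step 5 apply at level $\tau(m)$. They show that $m_0=m$, and that (A3) and (C1)–(C4) hold.

Since $D$ is monotone and $\int D_m=m$, the map $m\mapsto\tau(m)$ is bi-Lipschitz. The self-similar set $\mathcal C$ has Hausdorff dimension $\log2/\log(1/\sigma)=\gamma$, and hence so does $\tau(\mathcal C)$. Removing the countably many points whose digit sequences are eventually 1 leaves the dimension unchanged.

Fix a remaining point $m=m(\omega)$, with $b=b(\omega)$ and $\tau=\tau(m)$. For each of the infinitely many $j$ with $\omega_j=0$, let $m'$ and $b'$ result from changing that digit to 1. Take $n=\lceil\sigma^{-2j}\rceil$. Then
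$$0<m'-m\le Cn^{-1/2},\qquad\delta_j:=b'-b=\alpha2^{-j}\ge\alpha n^{-\gamma/2}.$$
Since $\gamma<2/3$, we have $n^{1/3}\delta_j\to\infty$.

The average $\widehat M(\theta_0,m')$ has mean at least $1-\tau-Cn^{-1/2}$. Its summands are bounded and have variance bounded away from zero. By the central limit theorem, it exceeds $1-\tau$ with probability at least some $c>0$ for all large $j$. Also $\hat m_n\le1$ with probability tending to one, because $G(1)<1-\tau$. By (3), $P(m'<\hat m_n\le1)\ge c-o(1)$.

Let $y\in[m',1]$ and $\|\theta-\theta_0\|\le\delta_j/8$. Obtain $\theta'$ by increasing the first coordinate of $\theta$ by $\delta_j/4$. This switches from treatment 1 to treatment 0 a set of subjects of probability $g_0\delta_j/4$, all of whom have $|T-b|\le\delta_j/2$. For these subjects,
$$F_1(y\mid T)-F_0(y\mid T)\ge\varepsilon\{D_{m'}(T)-T\}\ge\varepsilon(b'-T)/2\ge\varepsilon\delta_j/4.$$
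Hence $M(\theta',y)-M(\theta,y)\ge\varepsilon g_0\delta_j^2/16$.

Apply (9) with envelope $CI(|T-b|\le\delta_j)$. The empirical version of this difference has error $O_p((\delta_j/n)^{1/2})=o_p(\delta_j^2)$, uniformly over these $\theta$ and $y$. With probability tending to one, it therefore exceeds $2/n$ for all of them. In that case, none of these pairs $(\theta,y)$ satisfies (3). Along the chosen sample sizes,
$$P(\|\hat\theta_n-\theta_0\|>\delta_j/8)\ge c-o(1),$$
so $n^{1/3}(\hat\theta_n-\theta_0)$ is not tight. ∎
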